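# Markov Completions of Brown–Resnick Processes on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hüsler–Reiss graphical model is determined by the values of its variogram on the edges of a finite graph. In spatial applications the nodes are monitoring stations, and the completed model changes when stations are added. We solve the completion problem in continuous space. The domain is any compact subset of $\mathbb R^D$, and the graph is any connected graph, decomposable or not, whose edge set is open and contains the diagonal. The edge values are assumed to come from a regular variogram, a class that includes the power and Matérn models. We construct a Brown–Resnick process that has these edge values and satisfies the extremal Markov property. The matrix completions converge to it along every sequence of networks that fills the domain, uniformly and in Kullback–Leibler divergence. It is the only regular solution under a condition on the boundary of the edge set, which distance graphs satisfy for all but countably many radii. On the sphere, for isotropic variograms of order $\alpha\in(0,2)$, we show that the completion from distances below a small $r$ is logarithmic at larger distances, and that it tends to complete dependence as $r\to0$.

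## 1 Introduction

A graphical model assembles a joint distribution from local pieces. For Gaussian vectors this rests on a completion theorem. If variances and edge covariances have a positive definite extension, then they have exactly one that is Markov on the graph (Dempster, 1972; Grone et al., 1984; Speed and Kiiveri, 1986). Engelke and Hitz (2020) introduced graphical models for extremes, and Hentschel, Engelke and Segers (2025) proved the corresponding theorem for Hüsler–Reiss variogram matrices. It allows a sparse model to be fitted on any finite connected graph.

Many data sets on extremes are spatial. The nodes are then stations, the graph joins nearby stations, and the object of interest is a process, typically of Brown–Resnick type (Kabluchko et al., 2009). Completions on different networks are in general not margins of one another. This raises three questions. Does the completed model settle down as the network grows? Is the limit a graphical model in its own right, independent of where the stations were placed? What does it imply for distant sites?

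Completion in continuous space goes back to Krein (1940). The closest results to ours are those of Waghmare and Panaretos (2022, 2023). They construct Markov completions of covariance kernels on junction-tree domains and on bands on the real line, without the regularity assumed here. Their domains are decomposable. The graph that joins nearby points of a planar region has chordless cycles, and we know of no comparable theorem for it. Bolin et al. (2025) obtain sparse models for spatial extremes in a different way, through finite element approximations of a parametric family.

The finite arguments do not pass to the limit directly. The log-determinant diverges, the precision matrices become ill-conditioned, the degrees are unbounded, and weak limits need not preserve conditional independence.

We proceed in three steps. Section 3 introduces regular variograms and shows that their precision matrices are almost local, uniformly over all networks. Section 4 contains the main results. The edge values of a regular variogram have a Markov completion on every connected graph with an open edge set. This completion is the limit of the matrix completions, and under a boundary condition it is the only regular one. Sections 5 and 6 draw statistical consequences: consistency on growing networks, and a logarithmic law for isotropic models on the sphere. In the latter case, very short edges lead to nearly complete dependence over the whole globe. All proofs are in the supplementary material.

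## 2 Extremal graphical models in continuous space

### 2.1 Brown–Resnick processes

A *variogram* on $T\subseteq\mathbb R^D$ is a continuous function $\gamma(s,t)=\mathbb E(W_s-W_t)^2$, where $W$ is a centered Gaussian process. On the exponential scale, the exceedances of the associated Brown–Resnick process at a site $o\in T$ are described by
$$Y^{(o)}_t=R+W_t-W_o-\tfrac12\gamma(t,o),\qquad t\in T,$$
where $R$ is standard exponential and independent of $W$ (Engelke et al., 2015).

On a finite set $S\subseteq T$ this is the Hüsler–Reiss model with matrix $\Gamma_S=(\gamma(s,t))_{s,t\in S}$. Let $\Sigma_S$ be the matrix obtained by centering the rows and columns of $-\Gamma_S/2$. The precision matrix $\Theta_S$ is its Moore–Penrose inverse.

### 2.2 Extremal conditional independence

Let $T$ be compact, with at least two points. Throughout, a *graph* $G=(T,E)$ has an edge set $E\subseteq T\times T$ that is symmetric, relatively open and contains the diagonal. We assume that any two sites are joined by a finite path. Examples are finite connected graphs and, whenever they are connected, the distance graphs $G_r$ with
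$$E_r=\{(s,t)\in T\times T:|s-t|<r\}.$$

**Definition 2.1.** Two non-empty closed sets $A,B\subset T$ are *non-adjacent* if $(A\times B)\cap E=\emptyset$. A variogram is *Markov on $G$* if, for all such sets and $C=T\setminus(A\cup B)$,
$$Y^{(o)}_A\perp\!\!\!\perp Y^{(o)}_B\mid Y^{(o)}_C\qquad\text{for all }o\in T.$$

For finite $T$ this is the extremal conditional independence of Engelke and Hitz (2020).

A *network* is a finite set $S\subseteq T$ of at least two sites on which $G$ induces a connected graph. Hentschel et al. (2025) prove the following. If values on the edges of a network have a strictly conditionally negative definite extension, then exactly one such extension has a precision matrix that vanishes on the non-edges. When the edge values are those of $\gamma$, we denote this extension by $\Gamma^G_S$ and its centered version by $\Sigma_S^G$.

A sequence of finite sets $S_n\subseteq T$ *fills* $T$ if $\operatorname{dist}(t,S_n)\to0$ for all $t\in T$. The sets need not be nested or evenly spaced.

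## 3 Regular variograms and their precision matrices

In this section $T$ need not be compact. For $S\subseteq T$, let $\mathcal H_S$ be the closed linear span in $L^2$ of the $W_s$, $s\in S$. Let $\mathcal H^0_S$ be the closed span of the increments $e_{st}=W_s-W_t$, $s,t\in S$. In $\mathcal H=\mathcal H_T$, denote the orthogonal projections onto these spaces by $P_S$ and $\Pi_S$. We write $(u\otimes v)x=\langle v,x\rangle u$. The Schatten class $\mathfrak S_p$ consists of the operators with $p$-summable singular values, and its norm is $\|\cdot\|_p$.

A *cutoff* is a smooth real function on $\mathbb R^D$ that is constant outside a compact set.

**Definition 3.1.** A variogram is *regular* if $W$ can be chosen with the following properties.

- **(R0)** Some $Z\in\mathcal H$ satisfies $\langle Z,W_t\rangle=1$ for all $t$.
- **(R1)** For each cutoff $\varphi$, the map $W_t\mapsto\varphi(t)W_t$ extends to a bounded operator $M_\varphi$ on $\mathcal H$. There is $p<\infty$ such that $M_\varphi-M_\varphi^*\in\mathfrak S_p$ for all cutoffs $\varphi$.
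- **(R2)** If the cutoffs $\varphi,\psi$ have disjoint supports, then $M_\varphi^*M_\psi\in\mathfrak S_2$.

Condition (R0) is a normalization, obtained by adding an independent standard normal variable to $W$. Condition (R2) expresses that the squared canonical correlations between separated regions are summable. Summability conditions like (R1) are familiar in operator theory (Connes, 1985).

**Definition 3.2.** A variogram on $\mathbb R^D$ has *order* $\alpha>0$ if
$$\gamma(s,t)=\int|e^{is\cdot\xi}-e^{it\cdot\xi}|^2f(\xi)\,d\xi,$$
where $f$ is even, $\int\min(1,|\xi|^2)f(\xi)\,d\xi<\infty$, and, for some positive constants and all multi-indices $\beta$,
$$f(\xi)\ge c(1+|\xi|)^{-D-\alpha}\quad(\xi\ne0),\qquad|\partial^\beta f(\xi)|\le c_\beta|\xi|^{-D-\alpha-|\beta|}\quad(|\xi|\ge1).$$

This covers the power variograms $|s-t|^\alpha$ with $0<\alpha<2$, the Matérn variograms of every smoothness, and the stationary intrinsic Whittle–Matérn variograms of Bolin et al. (2025).

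**Proposition 3.3.** *Variograms of order $\alpha$ are regular, and so are strictly conditionally negative definite variograms on finite sets. Regularity is preserved by sums, by restriction to subsets, and by smooth diffeomorphisms of $\mathbb R^D$.*

For a regular variogram the $W_t$ are linearly independent. For finite $S$ the precision matrix represents the projection onto the increments:
$$\Pi_S=\sum_{s,t\in S}(\Theta_S)_{st}\,W_s\otimes W_t.\tag{1}$$
Since $P_S-\Pi_S$ has rank one, $M_\varphi P_SM_\psi^*$ represents, up to rank one, the block of $\Theta_S$ selected by $\varphi$ and $\psi$.

**Theorem 3.4.** *Let $\gamma$ be regular and let $\varphi,\psi$ be cutoffs with disjoint supports. Then*
$$\sup_{S\subseteq T\text{ finite}}\|M_\varphi P_SM_\psi^*\|_2<\infty.$$
*If $S_n$ fills $T$, then $M_\varphi P_{S_n}M_\psi^*\to M_\varphi M_\psi^*$ in $\mathfrak S_2$.*

This is a form of the screening effect in kriging (Stein, 2011) that places no condition on the positions of the stations. Angleitner et al. (2021) prove related low-rank bounds for kernels that are fundamental solutions of differential operators.

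## 4 Variogram completion problems

From now on $T$ is compact and $G$ is a graph in the sense of Section 2.2.

**Definition 4.1.** A *Markov completion* of $\gamma$ on $G$ is a variogram on $T$ that equals $\gamma$ on $E$ and is Markov on $G$.

### 4.1 General graphs

Let $\mathcal L(E)$ be the closed span in $\mathfrak S_2$ of the operators $e_{st}\otimes e_{st}$, $(s,t)\in E$. We call $G$ *stable* for $\gamma$ if
$$\mathcal L(E)=\bigcap\{\mathcal L(E'):E'\text{ is open and contains the closure of }E\}.$$
Stability excludes additional interactions carried by the boundary of the edge set.

**Theorem 4.2.** *Let $\gamma$ be a regular variogram on $T$.*

1. *There is a regular Markov completion $\gamma^G$ of $\gamma$ on $G$. It depends only on the restriction of $\gamma$ to $E$.*
2. *If $G$ is stable for $\gamma$, there is no other regular Markov completion.*

**Proposition 4.3.** *For a regular $\gamma$, stability holds in each of the following cases:*

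1. *$E$ is closed, and in particular when $T$ is finite;*
2. *$G=G_r$, for all $r$ outside a countable set;*
3. *$G=G_r$ for every $r>0$, if $T$ is convex and $\gamma$ is the restriction of a variogram of order $\alpha$.*

The finite completion theorem is thus the case of finite $T$. In continuous space, regularity cannot be dropped from the uniqueness statement.

**Example 4.4.** Let $T=[0,2]$, $G=G_1$ and $\gamma(s,t)=|s-t|$. Concatenate two standard Brownian motions on $[0,1]$ with correlation $\varrho\in(-1,1)$. Every $\varrho$ gives a Markov completion of $\gamma$, and only $\varrho=0$ gives a regular one.

### 4.2 Convergence of matrix completions

For variogram matrices $\Gamma,\Gamma'$ on $S$, let $\mathrm{KL}(\Gamma\mid\Gamma')$ be the Kullback–Leibler divergence between the corresponding laws of $Y^{(o)}_S$, maximized over $o\in S$.

**Theorem 4.5.** *Let $\gamma$ be regular. Stability is not required.*

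1. *There is $c<\infty$ such that every network $S$ satisfies*
$$c^{-1}\Sigma_S\preceq\Sigma_S^G\preceq c\,\Sigma_S,\qquad\mathrm{KL}(\Gamma_S\mid\Gamma_S^G)\le c.$$
2. *If $S_n$ fills $T$, then $S_n$ is a network for large $n$, and*
$$\max_{s,t\in S_n}\big|(\Gamma^G_{S_n})_{st}-\gamma^G(s,t)\big|\to0,\qquad\mathrm{KL}\big(\Gamma^G_{S_n}\,\big|\,\gamma^G|_{S_n\times S_n}\big)\to0.$$

The divergences refer to all stations jointly and are not divided by their number. By Pinsker's inequality, an exceedance $Y^{(o)}$ of the finite graphical model becomes indistinguishable from one of the limit process, even when it is recorded on the entire network.

## 5 Statistical inference

Let $S_n$ fill $T$ and put $d_n=|S_n|$. Suppose that symmetric estimates $\widehat\Gamma_{st}$, zero on the diagonal, are available on the edges of $S_n$. Let $\varepsilon_n$ be the largest of their absolute errors.

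**Theorem 5.1.** *Let $\gamma$ be regular, and assume that $d_n\|\Theta_{S_n}\|\varepsilon_n\to0$ in probability, where $\|\cdot\|$ is the operator norm. Then the matrix completion $\widehat\Gamma^G_n$ of the estimates exists with probability tending to one, and*
$$\max_{s,t\in S_n}\big|(\widehat\Gamma^G_n)_{st}-\gamma^G(s,t)\big|\to0\quad\text{in probability}.$$
*If $\gamma$ has order $\alpha$ and the stations are at least $\delta_n\le1$ apart, it suffices that $d_n\delta_n^{-\alpha}\varepsilon_n\to0$ in probability.*

If $\gamma$ is Markov on a stable graph, then $\gamma^G=\gamma$ and the estimator recovers the true process. Otherwise the theorem identifies its target under misspecification.

## 6 Application to short-range graphs on the sphere

We now describe that target for global data. Let $T$ be the unit sphere in $\mathbb R^3$.

**Theorem 6.1.** *Let $\gamma$ be the restriction to $T$ of an isotropic variogram of order $\alpha\in(0,2)$. There are $c,r_0>0$ such that, for each $r\le r_0$, some $\kappa_r\in[c^{-1},c]$ satisfies*
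$$\Big|\gamma^{G_r}(s,t)-\kappa_r\,r^\alpha\log\frac{|s-t|}{r}\Big|\le c\,r^\alpha\qquad\text{whenever }|s-t|\ge r.$$
*In particular, $\gamma^{G_r}\to0$ uniformly as $r\to0$.*

Logarithmic growth is known for stationary intrinsic autoregressions on the planar lattice (Künsch, 1987; Besag and Mondal, 2005). Here the interaction is not prescribed. It solves an infinite-dimensional problem that varies with $r$, and the main task is to show that it cannot degenerate.

A vanishing variogram corresponds to complete extremal dependence. Take $r$ small and then a sufficiently dense network. The completed model reproduces every bivariate margin on the edges exactly, yet all its extremal correlations are close to one, even for antipodal sites. Adding stations does not remove this error.

Adding long edges does remove it. Suppose that $G$ contains $G_r$ and all pairs from a set of hubs, and that every site is at distance less than $r$ from a hub. The triangle inequality then gives $|\sqrt{\gamma^G}-\sqrt\gamma|=O(r^{\alpha/2})$.

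We have not proved the logarithmic law for domains with a boundary, nor a rate of convergence in Theorem 4.5.

---

# Supplementary material

## S.1 Background

We use the following standard facts. For the first three, see Simon (2005). The inner product of $\mathfrak S_2$ is also written $\langle\cdot,\cdot\rangle$.

**(F1)** The class $\mathfrak S_p$ is an ideal that increases with $p$, and $\|XY\|_{p/2}\le\|X\|_p\|Y\|_p$ for $p\ge2$.

**(F2)** If $X_n\to X$ in $\mathfrak S_p$, and $U_n\to U$ and $V_n\to V$ strongly, then $U_nX_nV_n^*\to UXV^*$ in $\mathfrak S_p$.

**(F3)** On the open set of self-adjoint $X\in\mathfrak S_2$ with $I+X>0$, the function
$$\Phi(X)=\operatorname{tr}\{X-\log(I+X)\}$$
is smooth, with gradient $I-(I+X)^{-1}$. Its second derivative in a direction $N$ is
$$\|(I+X)^{-1/2}N(I+X)^{-1/2}\|_2^2\ge\|N\|_2^2/\|I+X\|^2.$$

**(F4)** Let $b$ be smooth and supported in the ball of radius $1/2$, with $b(0)=1$. For sites at least $\delta\le1$ apart, the function $u=\sum_sy_s\,b((\cdot-s)/\delta)$ has Sobolev norm $\|u\|^2_{H^\sigma}\lesssim\delta^{D-2\sigma}|y|^2$. This is immediate for integer $\sigma\ge0$ and follows by interpolation otherwise.

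The function $\Phi$ is minus the logarithm of the Carleman–Fredholm determinant. Waghmare, Masak and Panaretos (2023) use this determinant for graphical models with finitely many functional nodes.

Constants implied by $\lesssim$ never depend on $S$.

## S.2 Proofs

### S.2.1 Proof of Proposition 3.3

On a finite set, take the process pinned to zero at one site and add an independent standard normal variable. The $W_t$ are then linearly independent, and the conditions hold trivially.

Conditions (R0)–(R2) pass to a closed subspace that is invariant under all $M_\varphi$ and contains the relevant $W_t$. One projects $Z$ and compresses the operators. This covers restrictions, and also sums, whose space is an invariant subspace of $\mathcal H^1\oplus\mathcal H^2$. Diffeomorphisms map cutoffs to cutoffs.

Now let $\gamma$ have order $\alpha$. Put $\sigma=(D+\alpha)/2$ and $\langle\xi\rangle=1+|\xi|$. Split $f=f_1+f_2$, where $f_2\ge0$ is supported in $\{|\xi|\le2\}$ and $f_1$ is smooth and even, with
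$$f_1\asymp\langle\xi\rangle^{-2\sigma},\qquad|\partial^\beta f_1|\lesssim\langle\xi\rangle^{-2\sigma-|\beta|}.$$
Take $W=W^1+W^2$ with independent summands. Here $W^1$ is stationary with spectral density $f_1$, the increments of $W^2$ have spectral density $f_2$, and $W^2_0$ is standard normal and independent of these increments. The projection $Z$ of $W_0^2$ onto $\mathcal H$ satisfies (R0), and $\|Z\|\le1$.

For a compactly supported signed measure $\mu$, write $W(\mu)=\int W\,d\mu$. Then
$$\|W(\mu)\|^2=\|W^1(\mu)\|^2+\|W^2(\mu)\|^2,\qquad\|W^1(\mu)\|\asymp\|\mu\|_{H^{-\sigma}}.\tag{S1}$$
It suffices to verify (R1) and (R2) for compactly supported $\varphi$, since one of two cutoffs with disjoint supports has compact support. We treat the contributions of $W^1$ and $W^2$ to the inner product separately.

The process $W^2$ has mean-square derivatives of all orders, so $\mathbb E\|\varphi W^2\|^2_{H^\sigma}<\infty$. Thus $\mu\mapsto W^2(\varphi\mu)$ is Hilbert–Schmidt on $H^{-\sigma}$, and $W^2$ contributes only Hilbert–Schmidt terms. It also follows that $\|W(\mu)\|\asymp\|\mu\|_{H^{-\sigma}}$ for $\mu$ supported in a fixed compact set.

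For $W^1$, put $w=\sqrt{f_1}$ and use the isometry $W^1(\mu)\mapsto w\hat\mu$ into $L^2$. Multiplication by $\varphi$ becomes the integral operator with kernel
$$(2\pi)^{-D}\hat\varphi(\xi-\eta)\,w(\xi)/w(\eta).$$
Convolution with $\hat\varphi$ is bounded and self-adjoint. Since
$$|w(\xi)/w(\eta)-1|\lesssim\langle\xi-\eta\rangle^{\sigma+1}\langle\eta\rangle^{-1},$$
the remaining kernel is $O(\langle\xi-\eta\rangle^{-D-1}\langle\eta\rangle^{-1})$.

Partition $\mathbb R^D$ into unit cubes indexed by $\mathbb Z^D$. The block of the remainder from cube $j$ to cube $j+k$ has $\mathfrak S_2$ norm $O(\langle k\rangle^{-D-1}\langle j\rangle^{-1})$. For fixed $k$ these blocks form an orthogonal sum, whose $\mathfrak S_{D+1}$ norm is $O(\langle k\rangle^{-D-1})$. Summing over $k$ proves (R1).

The covariance function $k_1$ of $W^1$ is smooth away from zero, and all its derivatives decay rapidly at infinity. This follows from the bounds on $f_1$ by integration by parts. For disjoint supports, $\varphi(s)k_1(s-t)\psi(t)$ is therefore a Schwartz function. It lies in $H^\sigma\otimes H^\sigma$ and defines a Hilbert–Schmidt form on $H^{-\sigma}$. This proves (R2). ∎

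The bounds obtained depend only on $D$, $\alpha$, the cutoffs, the constants in Definition 3.2 and an upper bound for $\int\min(1,|\xi|^2)f$.

### S.2.2 Proof of Theorem 3.4

Let $S$ range over $T$ and its non-empty finite subsets. Let $\mathcal J_p$ be the space of families $(X_S)$ that are bounded in $\mathfrak S_p$ and satisfy $X_{S_n}\to X_T$ in $\mathfrak S_p$ whenever $S_n$ fills $T$. Along such sequences $P_{S_n}\to I$ strongly, because $W$ is continuous in mean square. By (F2), $\mathcal J_p$ is closed under multiplication by $P_S$ and by fixed bounded operators.

Write $P=P_S$ and $Q(\varphi,\psi)=M_\varphi PM_\psi^*$. The space $\mathcal H_S$ is invariant under each $M_\psi$, so
$$PM_\psi P=M_\psi P,\qquad PM_\psi^*P=PM_\psi^*.\tag{S2}$$
If the supports are disjoint, then $M_\varphi M_\psi=0$. Hence, by (R1),
$$Q(\varphi,\psi)=M_\varphi P(M_\psi^*-M_\psi)P\in\mathcal J_p.$$
We may take $p\ge2$ to be a power of two.

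Choose cutoffs $\varphi',\psi'$ with disjoint supports that equal one near the supports of $\varphi,\psi$, respectively. Substitute
$$M_{\varphi'}^*M_{\psi'}=I-M^*_{1-\varphi'}-M_{1-\psi'}+M^*_{1-\varphi'}M_{1-\psi'}$$
between $M_\varphi P$ and $PM_\psi^*$. By (S2), each of the first three terms gives $Q(\varphi,\psi)$, with signs $+,-,-$. Therefore
$$Q(\varphi,\psi)=Q(\varphi,1-\varphi')\,Q(1-\psi',\psi)-M_\varphi P\,(M_{\varphi'}^*M_{\psi'})\,PM_\psi^*.$$
The last term is in $\mathcal J_2$ by (R2). Both factors of the first term again involve cutoffs with disjoint supports. By (F1), if all such families lie in $\mathcal J_q$ with $q\ge4$, then all lie in $\mathcal J_{q/2}$. Finitely many steps lead to $\mathcal J_2$. ∎

### S.2.3 A local decomposition

Let $T$ be compact, and let $S$ be a network or $T$ itself. Write $\Pi=\Pi_T$. By (R0), $\mathcal H_S^0=\mathcal H_S\cap Z^\perp$. Thus $P_S-\Pi_S$ is the projection onto the span of $P_SZ$, and this family belongs to $\mathcal J_2$.

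By compactness there is $\rho>0$ such that sites at distance less than $4\rho$ are adjacent. Cover $T$ by open balls $U_1,\dots,U_m$ of radius $\rho$ with centers in $T$. Take cutoffs $\varphi_a$ supported in $U_a$ that sum to one on $T$, and put $M_a=M_{\varphi_a}$. Write $a\sim b$ if $U_a\cap U_b\ne\emptyset$. In that case all sites of $U_a\cup U_b$ are mutually adjacent.

Let $t_a\in S$ be a site closest to the center of $U_a$. For a finite sum $x=\sum_{s\in S}v_sW_s$ with $\sum_sv_s=0$, define
$$L_ax=\sum_sv_s\varphi_a(s)(W_s-W_{t_a}),\qquad Fx=\sum_a\sum_sv_s\varphi_a(s)W_{t_a}.$$
These maps extend to the uniformly bounded operators
$$L_a=(M_a-W_{t_a}\otimes M_a^*Z)\Pi_S,\qquad F=\sum_a(W_{t_a}\otimes M_a^*Z)\Pi_S.$$
We have $\Pi_S=\sum_aL_a+F$, and the range of $L_a$ lies in $\mathcal H^0_{S\cap U_a}$.

Any sequence that fills $T$ eventually consists of networks. Indeed, fix paths between the centers. Since $E$ is open, moving their vertices to the nearest stations eventually yields paths between the $t_a$. Every station is adjacent to some $t_a$.

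Put $\Omega_S=\Pi_S-\sum_{a\sim b}L_aL_b^*$. Expanding $\Pi_S=\Pi_S\Pi_S^*$ gives
$$\Omega_S=\sum_{a\not\sim b}L_aL_b^*+F+F^*-FF^*\in\mathcal J_2.\tag{S3}$$
Here we used Theorem 3.4, and the fact that the rank-one families $W_{t_a}\otimes M_a^*Z$ and $P_S-\Pi_S$ are in $\mathcal J_2$.

**Lemma S.1.** *Let $\gamma'$ be a variogram on $S$ that agrees with $\gamma$ on the edges. The seminorm that it induces on finite combinations of increments satisfies $\|x\|'\lesssim\|x\|$, uniformly in $\gamma'$.*

*Proof.* We have $\|L_ax\|'=\|L_ax\|$, because $L_ax$ involves only mutually adjacent sites. Further,
$$Fx=\sum_a\langle M_a^*Z,x\rangle(W_{t_a}-W_{t_1}).$$
A shortest path in $S$ has at most two vertices in each ball, so $\|W_{t_a}-W_{t_1}\|'\le2m\max\sqrt\gamma$. The triangle inequality finishes the proof. ∎

For a self-adjoint operator $X$, write $g_X(s,t)=\langle Xe_{st},e_{st}\rangle$. Let $\mathcal S_S$ be the Hilbert space of self-adjoint $X\in\mathfrak S_2$ with $X=\Pi_SX\Pi_S$. Put $\mathcal L_S=\mathcal L(E\cap S^2)$ and
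$$\mathcal N_S=\mathcal S_S\ominus\mathcal L_S=\{X\in\mathcal S_S:g_X=0\text{ on }E\cap S^2\},\qquad\mathcal C_S=\{X\in\mathcal N_S:I+X>0\}.$$
For $X\in\mathcal C_S$, the inner product $\langle(I+X)\cdot,\cdot\rangle$ defines the variogram $\gamma+g_X$, which agrees with $\gamma$ on the edges. By polarization,
$$L_a^*NL_b=0\qquad(N\in\mathcal N_S,\ a\sim b).\tag{S4}$$

**Lemma S.2.** *The regular variograms on $T$ that agree with $\gamma$ on $E$ are exactly the functions $\gamma+g_X$ with $X\in\mathcal C_T$.*

*Proof.* Let $X\in\mathcal C_T$. The new norm is equivalent to the old one, and $XZ=0$. The new adjoint of $M_\varphi$ is $(I+X)^{-1}M_\varphi^*(I+X)$, which differs from $M_\varphi^*$ by an element of $\mathfrak S_2$. Hence (R0)–(R2) persist.

Conversely, let $\gamma'$ be regular and agree with $\gamma$ on $E$. Lemma S.1, applied in both directions, shows that the norms on increments are equivalent. Thus $\gamma'=\gamma+g_X$ for a bounded $X=\Pi X\Pi$ with $I+X$ positive and invertible. The identity (S4) holds for this $X$ as well, so
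$$X=\sum_{a\not\sim b}L_a^*XL_b+\text{an operator of finite rank}.$$
The form of $L_a^*XL_b$ is $\langle L_ax,L_by\rangle'-\langle L_ax,L_by\rangle$. Both terms are Hilbert–Schmidt, by (R2) for $\gamma'$ and for $\gamma$. ∎

**Lemma S.3.** *For $N\in\mathcal N_S$ there is $u\in\mathcal H$ such that $\widetilde N=u\otimes Z+Z\otimes u-2N$ satisfies*
$$\langle\widetilde NW_s,W_t\rangle=g_N(s,t)\quad(s,t\in S),\qquad\|\widetilde N\|_2\lesssim\|N\|_2.$$

*Proof.* Take $u=\sum_aM_a^*\big(2NW_{t_a}-\langle NW_{t_a},W_{t_a}\rangle Z\big)$. For $t\in S$,
$$\langle u,W_t\rangle=\sum_a\varphi_a(t)\{\langle NW_t,W_t\rangle-g_N(t,t_a)\}=\langle NW_t,W_t\rangle,$$
because $t$ and $t_a$ are adjacent whenever $\varphi_a(t)\neq0$. Both claims follow. ∎

### S.2.4 The Markov property

For $A\subset T$, let $\mathcal K_A=\mathcal H^0_T\ominus\mathcal H^0_{T\setminus A}$. This space consists of the $x\in\mathcal H_T^0$ for which $t\mapsto\langle x,W_t\rangle$ is constant outside $A$.

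**Lemma S.4.** *Let $X=\Pi X\Pi$ be bounded and self-adjoint, with $I+X$ positive and invertible. Then $\gamma+g_X$ is Markov on $G$ if and only if, for all non-adjacent $A,B$,*
$$\langle(I+X)^{-1}x,y\rangle=0\qquad(x\in\mathcal K_A,\ y\in\mathcal K_B).\tag{S5}$$

*Proof.* The set $C=T\setminus(A\cup B)$ is non-empty because $G$ is connected. For $o\in C$, Definition 2.1 says that the increments on $A\cup C$ and on $B\cup C$ are independent given those on $C$. Equivalently, in the new inner product,
$$(\mathcal H^0_{A\cup C}\ominus\mathcal H^0_C)\perp(\mathcal H^0_{B\cup C}\ominus\mathcal H^0_C).\tag{S6}$$
This also implies the statement for $o\in A$. Indeed, $Y^{(o)}_{A\cup C}$ is a function of $R$ and the increments on $A\cup C$, while $Y_B^{(o)}$ is a function of $Y^{(o)}_C$ and the increments on $B\cup C$. The weak union property of conditional independence gives the claim. The case $o\in B$ is symmetric.

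Next, $\mathcal K_{A\cup B}$ is the algebraic direct sum of $\mathcal K_A$ and $\mathcal K_B$. The intersection is trivial because $C\neq\emptyset$. Given $x\in\mathcal K_{A\cup B}$, subtract a multiple of $Z$ to obtain $x'$ with $\langle x',W_t\rangle=0$ on $C$. If the cutoff $\varphi$ is one on $A$ and zero on $B$, then
$$x=\Pi M_\varphi^*x'+\Pi M_{1-\varphi}^*x'\in\mathcal K_A+\mathcal K_B.$$

In the new inner product, the orthogonal complement of $\mathcal H^0_{T\setminus A}$ in $\mathcal H_T^0$ is $\mathcal X_A=(I+X)^{-1}\mathcal K_A$. The two spaces in (S6) are thus the orthogonal complements of $\mathcal X_B$ and $\mathcal X_A$ in $\mathcal X_{A\cup B}=\mathcal X_A+\mathcal X_B$. Two complementary closed subspaces are orthogonal exactly when their orthogonal complements are. Orthogonality of $\mathcal X_A$ and $\mathcal X_B$ is (S5). ∎

### S.2.5 A renormalized likelihood

On the convex set $\mathcal C_S$, consider
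$$J_S(X)=\Phi(X)-\langle\Omega_S,X\rangle.$$
For finite $S$, (S4) gives $\langle\Omega_S,X\rangle=\operatorname{tr}X$, so $J_S(X)=-\log\det(I+X)$. The expression above remains meaningful for $S=T$.

**Lemma S.5.** *The function $J_S$ has a unique minimizer $X_S$. Uniformly in $S$,*
$$\|X_S\|_2\le c,\qquad c^{-1}I\le I+X_S\le cI.\tag{S7}$$
*Moreover, $\nabla\Phi(X_S)-\Omega_S\in\mathcal L_S$, or equivalently,*
$$(I+X_S)^{-1}\Pi_S-\sum_{a\sim b}L_aL_b^*\in\mathcal L_S.\tag{S8}$$
*For a network $S$, the matrix of $\gamma+g_{X_S}$ is $\Gamma^G_S$.*

*Proof.* Lemma S.1 bounds $\|I+X\|$ on $\mathcal C_S$. By (F3), $J_S$ is strongly convex there, with a modulus independent of $S$, and $\Phi(X)\gtrsim\|X\|_2^2$.

By (S3), the inequality $J_S(X)\le J_S(0)=0$ forces first $\|X\|_2\lesssim1$ and then $\Phi(X)\lesssim1$. The latter keeps the eigenvalues of $X$ away from $-1$. A minimizing sequence is Cauchy by strong convexity, and its limit lies in $\mathcal C_S$ and satisfies (S7). Since $\mathcal C_S$ is open in $\mathcal N_S$, the gradient at the minimizer is orthogonal to $\mathcal N_S$. This is (S8).

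For finite $S$, (S4) shows that $\sum_{a\sim b}L_aL_b^*\in\mathcal L_S$. Let $\Theta'$ be the precision matrix of $\gamma+g_{X_S}$. Formula (1) in the new inner product gives
$$\sum_{s,t}\Theta'_{st}W_s\otimes W_t=(I+X_S)^{-1}\Pi_S\in\mathcal L_S.\tag{S9}$$
By linear independence, $\Theta'$ vanishes on the non-edges. ∎

We define $\gamma^G=\gamma+g_{X_T}$.

### S.2.6 Proof of Theorem 4.5

Let $S_n$ fill $T$, and replace the index $S_n$ by $n$. The operator $X_n'=\Pi_nX_T\Pi_n$ lies in $\mathcal C_n$ and represents the restriction of $\gamma^G$ to $S_n$. By (F2), $X_n'\to X_T$ in $\mathfrak S_2$.

The difference $X_n'-X_n$ lies in $\mathcal N_n$. Strong convexity and the optimality of $X_n$ give
$$\|X_n'-X_n\|_2^2\lesssim\langle\nabla\Phi(X_n')-\Omega_n,\,X_n'-X_n\rangle,$$
and hence
$$\|X_n'-X_n\|_2\lesssim\operatorname{dist}\big(\nabla\Phi(X_n')-\Omega_n,\ \mathcal L_n\big).$$
By (S3), the first argument converges in $\mathfrak S_2$ to $\nabla\Phi(X_T)-\Omega_T\in\mathcal L_T$. Since $E$ is open, every edge is a limit of edges of $S_n$. The distance of any fixed element of $\mathcal L_T$ from $\mathcal L_n$ therefore tends to zero. We conclude that
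$$X_n\to X_T\quad\text{in }\mathfrak S_2.\tag{S10}$$
The uniform convergence follows from $|g_X|\le\|X\|\max\gamma$. The matrix inequalities in part 1 follow from (S7).

It remains to treat the divergences. Let $X,X'\in\mathcal C_S$ satisfy the spectral bounds in (S7), and put $N=X-X'$. The Gaussian vectors $Y_S^{(o)}-R$ under the two models have means that differ by
$$-\tfrac12g_N(t,o)=-\tfrac12\langle\widetilde NW_o,\,W_t-W_o\rangle.$$
By Lemma S.3, this difference has Mahalanobis norm $\lesssim\|N\|_2$. The covariance part of the Gaussian divergence is $\lesssim\|N\|_2^2$ by the spectral bounds. The whole divergence is therefore $\lesssim\|X-X'\|_2^2$, uniformly in $o$. Apply this to the pairs $(0,X_S)$ and $(X_n,X_n')$. ∎

### S.2.7 Proof of Theorem 4.2

*Existence.* By Lemma S.2, $\gamma^G$ is regular and agrees with $\gamma$ on $E$. By Theorem 4.5, it depends only on these values.

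Let $A,B$ be non-adjacent, $x\in\mathcal K_A$ and $y\in\mathcal K_B$. The product $\langle e_{st},x\rangle\langle e_{st},y\rangle$ vanishes unless $\{s,t\}$ meets both $A$ and $B$, which no edge does. Thus $\langle\Lambda x,y\rangle=0$ for all $\Lambda\in\mathcal L_T$. Similarly, $\langle L_b^*x,L_a^*y\rangle$ vanishes unless $U_b$ meets $A$ and $U_a$ meets $B$, which is impossible for $a\sim b$. Now (S8) gives (S5).

*Uniqueness.* By Lemma S.2, any regular Markov completion is $\gamma+g_X$ with $X\in\mathcal C_T$. Put
$$\Delta=(I+X_T)^{-1}-(I+X)^{-1}\in\mathcal S_T.$$
Let $E'$ be open and contain the closure of $E$. Choose finitely many cutoffs $\psi_i$ that sum to one on $T$, and put $A_i=T\cap\operatorname{supp}\psi_i$. If the supports are small enough, each $A_i\times A_j$ is disjoint from $E$ or contained in $E'$.

In the first case $M_{\psi_i}\Delta M_{\psi_j}^*=0$. This follows from Lemma S.4 for both completions, because $\Pi M_{\psi_i}^*$ maps into $\mathcal K_{A_i}$.

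Take any $N\in\mathcal S_T\ominus\mathcal L(E')$. In the second case $M_{\psi_i}^*\widetilde NM_{\psi_j}=0$, because its kernel is $\psi_i(s)g_N(s,t)\psi_j(t)=0$. Since $\Delta Z=0$,
$$-2\langle\Delta,N\rangle=\langle\Delta,\widetilde N\rangle=\sum_{i,j}\langle M_{\psi_i}\Delta M_{\psi_j}^*,\widetilde N\rangle=0.$$
Hence $\Delta\in\mathcal L(E')$ for every such $E'$, and stability gives $\Delta\in\mathcal L_T$. As $X-X_T\in\mathcal N_T$,
$$0=\langle\Delta,X-X_T\rangle=\langle\nabla\Phi(X)-\nabla\Phi(X_T),\,X-X_T\rangle.$$
Strong convexity yields $X=X_T$. ∎

### S.2.8 Proofs of Proposition 4.3 and Example 4.4

If $E$ is closed, take $E'=E$.

For the second case, note that $E_{r'}$ contains the closure of $E_r$ when $r'>r$. The spaces $\big(\bigcap_{r'>r}\mathcal L(E_{r'})\big)\ominus\mathcal L(E_r)$ are mutually orthogonal for distinct $r$. Since $\mathfrak S_2$ is separable, only countably many are non-zero.

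For the third case, assume $0\in T$. On measures supported in $T$, the norm is equivalent to that of $H^{-\sigma}$. The maps $V_\lambda:W_t\mapsto W_{\lambda t}$, $1/2\le\lambda<1$, are therefore uniformly bounded, and they converge strongly to $I$ as $\lambda\uparrow1$. If $\Delta\in\mathcal L(E_{r'})$ for all $r'>r$, then $V_\lambda\Delta V_\lambda^*\in\mathcal L(E_r)$. By (F2), $\Delta\in\mathcal L(E_r)$. ∎

In Example 4.4, an interval shorter than one uses the two Brownian motions on disjoint time sets, so the edge values are correct. Identify $\mathcal H_T^0$ with $L^2[0,2]$ through the Wiener integral. Elements $u\in\mathcal K_A$ and $v\in\mathcal K_B$ vanish almost everywhere outside $A$ and $B$, respectively. The form $\langle(I+X)^{-1}u,v\rangle$ is a linear combination of integrals of $u(t)v(t)$ and $u(t)v(t\pm1)$. If $A$ and $B$ are at distance at least one, only finitely many $t\in A$ have $t\pm1\in B$. Thus (S5) holds. The claim about regularity follows from Theorem 4.2 and Proposition 4.3. ∎

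### S.2.9 Proof of Theorem 5.1

Work on $\mathcal H^0_S$ with $S=S_n$. Let $\Xi$ be the matrix of estimation errors on the edges, extended by zeros, and let $V\in\mathcal S_S$ satisfy $g_V=\Xi$. Then
$$\|V\|_2=\tfrac12\|\Theta_S^{1/2}\,\Xi\,\Theta_S^{1/2}\|_2\le\tfrac12d_n\|\Theta_S\|\varepsilon_n.$$
Put $K=I+X_S$ and $\eta=\|K^{-1/2}VK^{-1/2}\|_2$. By (S7), $\eta\to0$ in probability. If $\eta<1$, then $K+V$ is positive definite and extends the estimates. The finite completion theorem then provides a completion, with operator $\widehat K$.

As in (S9), $K^{-1}$ and $\widehat K^{-1}$ lie in $\mathcal L_S$, while $\widehat K-K-V\in\mathcal N_S$. Let $x_i$ be the eigenvalues of $K^{-1/2}\widehat KK^{-1/2}$, and put $\tau=\sum_i(x_i-1)^2/x_i$. Since $x_i^{\pm1}\le\tau+2$,
$$\tau=\langle K^{-1}-\widehat K^{-1},\widehat K-K\rangle=\langle K^{-1}-\widehat K^{-1},V\rangle\le\eta\sqrt{\tau(\tau+2)}.$$
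Hence $\tau\le4\eta^2$ once $\eta^2\le1/2$, and $\|\widehat K-K\|_2\lesssim\eta$. Together with (S10), this proves the convergence.

Finally, $y^\top\Theta_Sy$ is the supremum of $(v^\top y)^2$ over the $v$ with $\sum_sv_s=0$ and $\|\sum_sv_sW_s\|\le1$. For a variogram of order $\alpha$, (S1) and (F4) bound this by a multiple of $\delta_n^{-\alpha}|y|^2$. ∎

### S.2.10 Proof of Theorem 6.1

In this section, constants are also independent of $r$. We first bound the entropy gained by completion. The argument combines successive conditioning, as in Vecchia (1988), with local nondeterminism, as in Pitt (1978).

**Lemma S.6.** *In the setting of Theorem 6.1, let $G=G_r$ with $r\le1$. Then $\log\det(I+X_S)\lesssim r^{-2}$ for every network $S$.*

*Proof.* Rescale to $r=1$ by passing to the variogram $r^{-\alpha}\gamma(rs,rt)$ on $\mathbb R^3$, with spectral density $r^{-3-\alpha}f(\xi/r)$. Because $\alpha<2$, these densities satisfy Definition 3.2 with uniform constants and a uniformly bounded integral. The bounds in Sections S.2.1 and S.2.2 are therefore uniform in $r$.

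Partition space into congruent cubes of diameter $1/10$. The rescaled network meets $O(r^{-2})$ of them. Order these so that each cube after the first contains a station $s$ adjacent to a station of an earlier cube. In the first cube, choose $s$ arbitrarily. Within each cube, first reveal $s$ and then the set $A$ of its other stations.

The log-determinant is a sum over these steps. Each term is the log-ratio of the determinants of two conditional covariance matrices: those of the new increments given the earlier ones, under the completed and the original model. We show that each term is at most a constant.

*The station $s$.* The very first station contributes nothing. Otherwise, let $\delta<1$ be its distance to the nearest earlier station. The completed conditional variance is at most the variogram on that edge, which is $\lesssim\delta^\alpha$. The original conditional variance is $\gtrsim\delta^\alpha$. To see this, test the coefficients of any prediction error against the bump $b((\cdot-s)/\delta)$, and use (S1) and (F4).

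*The set $A$.* Translate the center of the cube to the origin. Let $S'$ be the set of earlier stations, including $s$, and let $S''=S'\cup A$. Let $B$ consist of the stations of $S'$ in the open ball of radius $1/2$. All stations of $A\cup B$ are mutually adjacent. The completed conditional covariance given the increments on $S'$ is therefore at most the original conditional covariance given those on $B$.

Fix a cutoff $\varphi$ that is supported in that ball and equals one on the ball of radius $1/3$. For $x\in\mathcal X=\mathcal H^0_{S''}\ominus\mathcal H^0_{S'}$, put
$$Ux=M_{1-\varphi}x-\langle Z,M_{1-\varphi}x\rangle W_s\in\mathcal H^0_{S'}.$$
The vector $x-Ux$ lies in $\mathcal H^0_{A\cup B}$ and has the same coefficients on $A$ as $x$. These coefficients parametrize $\mathcal X$. Evaluated at them, the original conditional covariance given $S'$ equals $\|x\|^2$. The one given $B$ is at most $\|x-Ux\|^2=\|x\|^2+\|Ux\|^2$. This step thus contributes at most
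$$\log\det(I+U^*U)\le\|U\|_2^2.$$

Fix a cutoff $\psi$ that equals one on the cube and is supported in the ball of radius $1/4$. Since $\langle x,W_t\rangle$ is constant on $S'$, testing against $W_t$, $t\in S''$, shows that
$$x=P_{S''}M_\psi^*x+\langle x,W_s\rangle P_{S''}M_{1-\psi}^*Z.$$
On $\mathcal X$, the operator $U$ therefore differs from $M_{1-\varphi}P_{S''}M_\psi^*$ by two rank-one operators of bounded norm. Theorem 3.4 gives $\|U\|_2\lesssim1$. ∎

We now prove the theorem in four steps.

**Step 1: spherical harmonics.** Rotating a sequence that fills $T$ gives another such sequence. By Theorem 4.5, $\gamma^{G_r}$ is rotation invariant.

Let $\mathsf Y_{\ell k}$ be the real spherical harmonics, orthonormal for the uniform probability measure $dt$. The variables $\int W_t\mathsf Y_{\ell k}(t)\,dt$ with $\ell\ge1$ form an orthogonal basis of $\mathcal H^0_T$. Denote their variances by $f_\ell$ under $\gamma$ and by $1/\theta_\ell$ under $\gamma^{G_r}$. The operator $(I+X_T)^{-1}$ commutes with rotations, so it acts in degree $\ell$ as the scalar $\theta_\ell f_\ell$. With the Legendre polynomials $\mathsf P_\ell$,
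$$\gamma^{G_r}(s,t)=2\sum_{\ell\ge1}\frac{2\ell+1}{\theta_\ell}\{1-\mathsf P_\ell(s\cdot t)\}.\tag{S11}$$

The trace map $H^\sigma(\mathbb R^3)\to H^{\sigma-1/2}(T)$ has a bounded right inverse. Thus $\mathsf Y_{\ell k}$ has an extension with squared $H^\sigma$ norm $\lesssim\ell^{2+\alpha}$. By duality and (S1), $f_\ell\gtrsim\ell^{-2-\alpha}$.

For a network, (S9) gives $\operatorname{tr}\{(I+X_S)^{-1}X_S\}=0$, so that
$$\log\det(I+X_S)=\Phi\big((I+X_S)^{-1}-I\big).$$
Lemma S.6 and (S10) yield
$$\sum_{\ell\ge1}(2\ell+1)\{\theta_\ell f_\ell-1-\log(\theta_\ell f_\ell)\}\lesssim r^{-2}.$$
Put $a_\ell=r^{2+\alpha}\theta_\ell$. The inequality $x\le2(x-1-\log x)+2$ and the lower bound on $f_\ell$ imply
$$r\sum_{1\le\ell\le k/r}a_\ell\lesssim k^{3+\alpha}\qquad(k\ge1).\tag{S12}$$

**Step 2: smooth interpolation.** Set $\theta_0=a_0=0$, and extend $\theta_\ell$, $a_\ell$ and $\mathsf P_\ell$ to $\mathbb Z$ by symmetry under $\ell\mapsto-1-\ell$. Put $x_\ell=r(\ell+1/2)$. Fix an even Schwartz function $\zeta$ whose Fourier transform is one on $[-2,2]$ and vanishes outside $[-3,3]$.

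By the Mehler–Dirichlet formula, $\mathsf P_\ell(\cos\omega)$ is the integral of $\cos\{(\ell+1/2)u\}$ against a finite measure on $[0,\omega]$ that does not depend on $\ell$. For $\omega\le2r$, Poisson summation shows that the sequence $q_\ell=1-\mathsf P_\ell(\cos\omega)$ satisfies
$$q_j=r\sum_{\ell\in\mathbb Z}\zeta(x_j-x_\ell)\,q_\ell\qquad(j\in\mathbb Z).\tag{S13}$$
For fixed $j$, this is a relation $\sum_{\ell\ge1}b_\ell q_\ell=0$ with rapidly decreasing coefficients that do not depend on $\omega$.

Let $N$ act in degree $\ell$ as the scalar $b_\ell/\{(2\ell+1)f_\ell\}$. This operator is of trace class. Every edge subtends an angle less than $2r$, so $N\in\mathcal N_T$. By (S4) and (S8),
$$\sum_{\ell\ge1}b_\ell\theta_\ell=\operatorname{tr}\{(I+X_T)^{-1}N\}=0.$$
Thus $(\theta_\ell)$ also satisfies (S13). The even function
$$a(x)=r\sum_{\ell\in\mathbb Z}\zeta(x-x_\ell)\,a_\ell$$
therefore has $a(x_\ell)=a_\ell$. By (S12), its first four derivatives are bounded on $[-2,2]$, uniformly in $r$.

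It follows that $y\mapsto a(\sqrt y)$ has two bounded derivatives on $[0,4]$. This function vanishes at $y=r^2/4$. Taylor expansion at that point gives a number $\beta$, with $|\beta|\lesssim1$, such that
$$\theta_\ell=r^{-\alpha}\ell(\ell+1)\{\beta+O(r^2\ell^2)\}\qquad(1\le\ell\le1/r).\tag{S14}$$

**Step 3: non-degeneracy.** We use the inequality of Martin (1963),
$$|\mathsf P_\ell(\cos\omega)|\le\{1+\ell(\ell+1)\sin^2\omega\}^{-1/4}.$$
At the angle $\omega=r/2$, the completion equals $\gamma$, which is $\lesssim r^\alpha$. Hence (S11) gives
$$\sum_{\ell\ge1}\frac{\ell\min(1,r^2\ell^2)}{\theta_\ell}\lesssim r^\alpha.\tag{S15}$$
Inserting (S14), we obtain
$$1\gtrsim\sum_{1\le\ell\le1/r}\frac{r^2\ell}{|\beta|+r^2\ell^2}\gtrsim\log\frac{|\beta|+1}{|\beta|+r^2}.$$
For small $r$, this keeps $|\beta|$ away from zero. Since $\theta_1>0$, it follows that $\beta>0$ and $\beta\asymp1$.

**Step 4: summation.** For a small fixed $\epsilon>0$ and $\ell\le\epsilon/r$, (S14) gives
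$$\frac{2\ell+1}{\theta_\ell}=\frac{r^\alpha}{\beta}\Big\{\frac2\ell+O(\ell^{-2}+r^2\ell)\Big\}.$$
By (S15), the remaining degrees contribute $O(r^\alpha)$ to (S11). Therefore
$$\gamma^{G_r}(s,t)=\frac{4r^\alpha}{\beta}\sum_{1\le\ell\le\epsilon/r}\frac{1-\mathsf P_\ell(s\cdot t)}{\ell}+O(r^\alpha).$$
Replacing the sharp truncation by the weights $z^\ell$, with $z=1-r$, changes the sum by $O(1)$. With $h=|s-t|$, integration of the Legendre generating function gives
$$\sum_{\ell\ge1}\frac{z^\ell\{1-\mathsf P_\ell(s\cdot t)\}}{\ell}=\log\frac{r+zh^2/2+\sqrt{r^2+zh^2}}{2r}.$$
For $r\le h\le2$, the right-hand side is $\log(h/r)+O(1)$. This proves the expansion with $\kappa_r=4/\beta$. For $h<r$ we have $\gamma^{G_r}=\gamma\lesssim r^\alpha$, so $\sup\gamma^{G_r}\lesssim r^\alpha\log(1/r)\to0$. ∎
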